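# Continual Learning with Wide Teachers: Limits Set by Feature and Readout Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns two tasks in turn can profit from the first and can forget it. Lee, Goldt and Saxe (2021) simulated gradient descent to map both effects against the similarity of two wide teachers' features and readouts. We ask how well any algorithm could do. Our teachers have correlated Gaussian weights, a bounded odd Lipschitz activation such as erf, and a width $M$ that grows at most polynomially with the input dimension $D$.

We first consider learners that keep $\beta MD$ nats of memory and fit the current task as well as this memory allows. We find their least possible forgetting exactly, provided $\log M/\log D$ has a positive limit that is not an even integer. It is monotone in both similarities. It stays positive for identical features with different readouts, although a readout takes a vanishing fraction of the memory.

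For learners limited by noisy data instead, we find the largest possible transfer at all sample sizes away from a list of critical scales. With uncorrelated readouts, $o(MD)$ first-task examples give no transfer, even if the features are identical. Both bounds are attained by learners with unlimited computation.

## 1 Introduction

Training a neural network on a new task tends to damage its performance on earlier ones (McCloskey & Cohen, 1989). How much is lost, and how much the earlier task helps, depends on how the tasks are related. To judge a remedy, one needs to know which losses belong to the algorithm and which belong to the problem.

Lee et al. (2021) modelled two tasks by two teacher networks. They separated the similarity $V$ of the teachers' features from the similarity $\tilde V$ of their readouts. For wide teachers, they measured the forgetting and transfer of stochastic gradient descent (SGD) across the $(V,\tilde V)$ plane. One finding was unexpected: readout similarity matters even when the features are identical and the student has a separate head for each task. They suggested that the first readout biases which features get learned.

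Here we compute the best forgetting and transfer available on this plane, under limits on memory and on data.

**Main contributions.** For the Gaussian teachers defined below:

- We prove an exact lower bound on the forgetting of learners that use $\beta MD$ nats of memory optimally for the current task, at non-critical widths. A learner that refits its old head on a small replay buffer attains it (Theorem 1).
- We show that readout bias is unavoidable for these learners. For identical features, we also find the best weighted sum of the two errors over all learners with this memory.
- We determine the optimal transfer from noisy examples at non-critical sample sizes. The role of readout similarity changes when the first task supplies about $MD$ examples (Theorem 2).

Let $W^\dagger,Z\in\mathbb R^{M\times D}$ and $a,c\in\mathbb R^M$ have independent standard Gaussian entries, and write $\theta=(a,c,W^\dagger,Z)$. For fixed, known $V,\tilde V\in[0,1]$, set
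$$W^\ddagger=VW^\dagger+\sqrt{1-V^2}\,Z,\qquad b=\tilde Va+\sqrt{1-\tilde V^2}\,c .$$
The two teachers are
$$f^\dagger(x)=\frac1{\sqrt M}\sum_m a_m\,g\Big(\frac{w_m^\dagger\cdot x}{\sqrt D}\Big),\qquad f^\ddagger(x)=\frac1{\sqrt M}\sum_m b_m\,g\Big(\frac{w_m^\ddagger\cdot x}{\sqrt D}\Big).$$
The activation $g\not\equiv0$ is odd and 1-Lipschitz, with $|g|\le1$. We expand it in orthonormal Hermite polynomials as $g=\sum_k\gamma_kh_k$. All degrees $k$ below are odd. For $g(x)=\mathrm{erf}(x/\sqrt2)$, we have $\sum_k\gamma_k^2t^k=\frac2\pi\arcsin\frac t2$.

The error of a predictor $\hat f$ on task $*\in\{\dagger,\ddagger\}$ is
$$\epsilon^*=\tfrac12\,\mathbb E\big\langle(f^*-\hat f)^2\big\rangle .$$
Here $\langle\cdot\rangle$ averages over a standard Gaussian input, and $\mathbb E$ over everything else. *Forgetting* is the value of $\epsilon^\dagger$ at the end minus its value at the switch. *Transfer* is the best $\epsilon^\ddagger$ attainable without the first task, minus the learner's $\epsilon^\ddagger$. This is the comparative notion of transfer that Lee et al. left for future work.

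Throughout, $D,M\to\infty$ with $M\le D^{O(1)}$, and $p\ll p'$ means $p/p'\to0$. The simulations of Lee et al. instead use a small fixed $D$ and normalised weights.

### 1.1 Further Related Work

**Task similarity** has mostly been analysed for particular algorithms. Lee et al. (2022) and Jarvis et al. (2025) explain the forgetting of SGD through the re-use and specialisation of hidden units. Hiratani (2024) obtains exact formulae in a feature and a readout similarity for linear teachers. Other solvable settings include linear regression (Asanuma et al., 2021), kernel regression (Karakida & Akaho, 2022) and Gibbs ensembles of wide networks (Shan et al., 2024).

**Lower bounds for all algorithms** include worst-case memory bounds for continual learning (Chen et al., 2022). Mousavi Kalan et al. (2020) bound the minimax risk of transfer, up to constants, for linear models and for two-layer networks with one layer fixed. To our knowledge, neither optimal forgetting nor optimal transfer was known as a function of $(V,\tilde V)$ for wide nonlinear teachers.

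**Optimal learning of one wide teacher** was studied by Cui et al. (2023). Camilli et al. (2025) prove a reduction to a linear model for $o(\min(D,M)^{3/2})$ examples. At $M\asymp D$ with order $D^2$ examples, Barbier et al. (2025) and Nguyen & Barbier (2026) predict, non-rigorously, that units with larger readouts are learned first. The allocation in Section 2 is an analogue of this ordering for memory. Jeon & Van Roy (2022) use rate–distortion bounds for network teachers. The scales $D^k$ are familiar from kernel regression (Ghorbani et al., 2021).

**Our tools** include Stein kernels (Ledoux et al., 2015), the transport inequality of Talagrand (1996) and random codebooks (Shannon, 1959). Appendix C adapts two further ideas. One is to treat large and small overlaps separately (Adamczak et al., 2010). The other is to reveal a little extra information in order to decorrelate a posterior (Montanari, 2008).

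## 2 Continual learning with bounded memory

Let $M=D^{\mu+o(1)}$, where $\mu>0$ is not an even integer. This includes the proportional case $\mu=1$. Let $\kappa\ge3$ be the smallest odd integer above $\mu+1$, so that $D^{\kappa-2}\ll MD\ll D^\kappa$.

**Training.** Fix $\beta>0$. During the first task, the learner may read $(a,W^\dagger)$. It then writes a memory that takes at most $e^{\beta MD}$ values. During the second task, it may read this memory and $(b,W^\ddagger)$, and it replaces the memory by one of the same size. A random seed, independent of the teachers, is free. Predictions are arbitrary functions of the memory, the seed, the task label and the input.

This covers any algorithm trained on any number of noise-free examples, provided its weights, heads and buffers fit in the memory.

**The "order parameter" of the problem.** Polynomials of odd degree below $\kappa$ are cheap to store. The rest of a teacher turns out to be best stored unit by unit. Knowing a unit's direction with squared overlap $q$ costs $DR(q)$ nats and explains an amount $\varphi(q)$ of its variance, where
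$$R(q)=-\tfrac12\log(1-q),\qquad\varphi(q)=\sum_{k\ge\kappa}\gamma_k^2q^k .$$
For erf and $\mu<2$, this is $\varphi(q)=\frac2\pi(\arcsin\frac q2-\frac q2)$.

With $a_0\sim N(0,1)$, define
$$q(a_0)=\arg\max_{0\le q<1}\{a_0^2\varphi(q)-\nu R(q)\},\tag{1}$$
where $\nu>0$ is chosen so that $\mathbb E R(q(a_0))=\beta$ (see Appendix D.1). Finally, put
$$\Phi=\mathbb E\big[a_0^2\,\varphi(q(a_0))\big],\qquad \epsilon_\beta=\tfrac12\big(\varphi(1)-\Phi\big),$$
$$\Psi(V,\tilde V)=\mathbb E\Big[\big(\tilde V^2a_0^2+1-\tilde V^2\big)\,\varphi\big(V^2q(a_0)\big)\Big].$$

### 2.1 Results

#### 2.1.1 An asymptotically exact law for forgetting

Call a learner *plastic* if both $\epsilon^\dagger$ at the switch and $\epsilon^\ddagger$ at the end tend to $\epsilon_\beta$. By part (a) below, it fits each task in turn as well as its memory permits.

**Theorem 1.** *In the setting of this section, the following hold.*

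*(a) Every learner has error at least $\epsilon_\beta-o(1)$ on each task, at the switch and at the end.*

*(b) Every plastic learner forgets at least $\mathcal F^\star-o(1)$, where*
$$\mathcal F^\star(V,\tilde V)=\tfrac12\big(\Phi-\Psi(V,\tilde V)\big).$$
*Some plastic learner has forgetting that tends to $\mathcal F^\star$.*

*(c) Suppose the second task instead supplies $n^\ddagger$ examples, with Gaussian label noise of fixed positive variance and $\max(M,D^{\kappa-2})\ll n^\ddagger\ll MD$. Let the learner keep these examples as well as its memory. Among learners with $\epsilon^\dagger\to\epsilon_\beta$ at the switch, the largest limiting transfer is $\frac12\Psi(V,\tilde V)$.*

*(d) Let $V=1$ and $t>0$. Over all learners, the least limiting value of $\epsilon^\ddagger+t\epsilon^\dagger$ at the end is $\frac12[(1+t)\varphi(1)-\Phi_t]$. Here $\Phi_t$ is defined like $\Phi$, with $a_0^2$ replaced throughout by $b_1^2+ta_1^2$.*

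The proof is in Appendix D. The main difficulty is that a memory need not describe the units separately. It could store combinations of them, or arbitrary statistics of the teacher's function. Appendix C shows that no such scheme does better.

#### 2.1.2 Impact of task similarity

The function $q$ is non-decreasing in $|a_0|$ and is not constant. It follows that $\mathcal F^\star$ is non-increasing in both $V$ and $\tilde V$. The least forgetting therefore has no peak at intermediate similarity, unlike the forgetting that Lee et al. observed for SGD.

For identical features,
$$\mathcal F^\star(1,\tilde V)=\tfrac12(1-\tilde V^2)\,\mathrm{Cov}\big(a_0^2,\varphi(q(a_0))\big),$$
which is positive whenever $\tilde V<1$. Separate heads cannot remove this loss. An optimal memory spends nothing on the directions of units with small readouts, and the two tasks disagree about which units those are. As $\beta\to0$, the forgotten fraction $2\mathcal F^\star(1,\tilde V)/\Phi$ tends to $1-\tilde V^2$ (Appendix D.1).

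The transfer in part (c) depends on $\tilde V$ in the same way, although there are enough examples to fit a new head. Indeed, the least forgetting in (b) and the largest transfer in (c) add up to $\Phi/2$ everywhere on the plane.

## 3 Disentangling Feature and Readout Similarity with Limited Data

We now remove the memory limit and allow any $M\to\infty$ with $M\le D^{O(1)}$. The learner receives $n^*$ independent examples $(x,f^*(x)+\sigma\xi)$ from task $*$. Here $x$ and $\xi$ are standard Gaussian, and $\sigma>0$ is fixed. Put
$$d_k=\min(D^k,MD).$$
We call the sample sizes *non-critical* if each of the ratios $n^\dagger/d_k$, $n^\ddagger/d_k$ and $n^\ddagger/M$ tends to $0$ or to $\infty$.

### 3.1 Results

**Theorem 2.** *For non-critical sample sizes, the least error on the second task tends to*
$$\frac12\sum_{k:\,n^\ddagger\ll d_k}\gamma_k^2\big(1-V^{2k}r_k\big),\tag{2}$$
*where*
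$$r_k=\tilde V^2\,\mathbf 1\{n^\dagger\gg d_k\}+(1-\tilde V^2)\,\mathbf 1\{n^\dagger\gg MD\text{ and }n^\ddagger\gg M\}.$$
*The optimal transfer therefore tends to $\frac12\sum_{k:\,n^\ddagger\ll d_k}\gamma_k^2V^{2k}r_k$.*

The proof is in Appendix E. The lower bound uses only the fact that each example carries $O(1)$ nats about the teachers.

For a degree $k$ that the second task cannot supply by itself, the transferred fraction is as follows.

| Sample sizes | Fraction transferred |
|---|---|
| $n^\dagger\ll d_k$ | $0$ |
| $D^k\ll n^\dagger\ll MD$ | $\tilde V^2V^{2k}$ |
| $n^\dagger\gg MD$, $n^\ddagger\ll M$ | $\tilde V^2V^{2k}$ |
| $n^\dagger\gg MD$, $n^\ddagger\gg M$ | $V^{2k}$ |

Take erf teachers with $M\asymp D$ as an example.

- If $n^\ddagger\ll D\ll n^\dagger\ll D^2$, the optimal transfer is $V^2\tilde V^2/(2\pi)$. The two similarities are interchangeable.
- If $n^\ddagger\ll D$ and $n^\dagger\gg D^2$, it is $\frac{\tilde V^2}\pi\arcsin\frac{V^2}2$. The symmetry is broken.
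- If $D\ll n^\ddagger\ll D^2\ll n^\dagger$, it is $\frac1\pi(\arcsin\frac{V^2}2-\frac{V^2}2)$. Readout similarity plays no part.

## 4 Conclusion

For wide Gaussian teachers, readout similarity matters even to optimal learners with separate heads. It drops out of optimal transfer once the first task's features are fully learned and a new head can be fitted.

Several questions remain. We have not treated even integer $\mu$, critical sample sizes, or activations such as ReLU. For $V<1$, we have found only the end of the trade-off at which the new task is fitted optimally. Our optimal learners use exhaustive search, so efficient algorithms may face stronger limits.

## A Hermite Decomposition

For random functions, write $\|F\|^2=\mathbb E\langle F^2\rangle$, and $F\approx F'$ if $\|F-F'\|\to0$. Let $[t]_B$ denote $t$ clipped to $[-B,B]$, and put $g_t=\sum_k\gamma_kt^kh_k$ for $0\le t\le1$.

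For unit vectors, $\langle h_k(u\cdot x)h_j(u'\cdot x)\rangle=\delta_{jk}(u\cdot u')^k$. For independent uniform unit vectors, $\mathbb E(u\cdot u')^{2j}=O(D^{-j})$. We also use the following consequence of uniform integrability.

(A.1) If $\xi,\xi'$ are each standard Gaussian and $\xi-\xi'\to0$ in probability, then $\mathbb E(h_k(\xi)-h_k(\xi'))^2\to0$.

For a readout $\alpha$ and weights $W$, put $u_m=w_m/|w_m|$ and
$$P_k(\alpha,W)(x)=M^{-1/2}\sum_m\alpha_mh_k(u_m\cdot x).$$
Define
$$A_k=P_k(a,W^\dagger),\quad C_k=P_k(c,W^\dagger),\quad N_k=P_k(b,W^\ddagger)-V^kP_k(b,W^\dagger).$$
Readouts of different units are independent and centred, $g$ is Lipschitz, and $\mathbb E(|w_m|/\sqrt D-1)^2\to0$. Hence
$$f^\dagger\approx\sum_k\gamma_kA_k,\qquad f^\ddagger\approx\sum_k\gamma_k\Big(V^k\tilde VA_k+V^k\sqrt{1-\tilde V^2}\,C_k+N_k\Big).\tag{A.2}$$
These sums have uniformly small tails, so limits may be taken term by term.

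By (A.1), replacing $u_m\cdot x$ with $w_m\cdot\hat x$, where $\hat x=x/|x|$, changes each $P_k$ by $o(1)$ in norm. After this replacement, Mehler's formula gives $\mathbb E[N_k\mid a,c,W^\dagger]=0$. Thus $A_k,C_k,N_k$ are asymptotically orthogonal, with squared norms tending to $1$, $1$ and $1-V^{2k}$.

The best predictor based on an observation $S$ is the conditional mean. Different degrees are orthogonal as functions of $x$, so its error satisfies
$$2\epsilon^\dagger=\sum_k\gamma_k^2\Big(1-\big\|\mathbb E[P_k(a,W^\dagger)\mid S]\big\|^2\Big)+o(1),\tag{A.3}$$
and likewise for $\ddagger$.

**Lemma 1.** *Suppose we have $n$ examples of either teacher $f$, with fixed noise level $\sigma\ge0$.*

*(i) Let $\mathcal U$ be a known space of functions of dimension at most $d\ll n$. It may be random, but must be independent of the examples given $\theta$. Then some estimator is $\approx\mathrm{proj}_{\mathcal U}f$. It needs only $O(\log D)$ bits of each label.*

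*(ii) If $n\gg MD$, some estimator is $\approx f$.*

*Proof.* Let $B\to\infty$ slowly. Let $\tilde y$ be $[y]_B$ rounded towards zero to a multiple of $1/D$, and put $f_B(x)=\mathbb E[\tilde y\mid x,\theta]$. Since $\mathbb Ey^4=O(1)$, we have $f_B\approx f$, and similarly $[f]_B\approx f$.

(i) Take an orthonormal basis $(e_i)$ of $\mathcal U$ and output $\sum_ie_i\,n^{-1}\sum_j\tilde y_je_i(x_j)$. Given $\theta$ and $\mathcal U$, this has mean $\mathrm{proj}_{\mathcal U}f_B$ and total variance at most $B^2d/n\to0$.

(ii) Let $\eta\to0$ slowly. Consider the networks $M^{-1/2}\sum_m\alpha_mg(v_m\cdot x)$ with each $v_m$ in an $\eta$-net of the sphere and each $\alpha_m\in\eta\mathbb Z\cap[-1/\eta,1/\eta]$. Their number is $\exp O(MD\log(1/\eta))$.

Round the teacher into this class, rounding its readouts towards zero. The errors of the units are independent and centred, so the rounded network $f_0$ satisfies $f_0\approx f$. Hence $[f_0]_B\approx f_B$.

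Choose $\hat f$ in the class to minimise $\sum_j(\tilde y_j-[\hat f(x_j)]_B)^2$. Hoeffding's inequality and a union bound give
$$\|[\hat f]_B-f_B\|^2\le\|[f_0]_B-f_B\|^2+O\Big(B^2\sqrt{MD\log(1/\eta)/n}\Big)\to0 .$$
The estimator is $[\hat f]_B$. ∎

## B Components That Cannot Be Learned

We use two published inequalities for the quadratic Wasserstein distance $\mathcal W_2$ to the standard Gaussian law $\mathcal N$ on $\mathbb R^p$.

- Every law $\pi$ satisfies $\mathcal W_2^2(\pi,\mathcal N)\le2\,\mathrm{KL}(\pi\|\mathcal N)$ (Talagrand, 1996). In particular, the squared length of its mean is at most $2\,\mathrm{KL}(\pi\|\mathcal N)$.
- Let $F$ be a centred random vector and $\tau$ a random matrix with $\mathbb E[F_i\chi(F)]=\sum_j\mathbb E[\tau_{ij}\partial_j\chi(F)]$ for all smooth test functions $\chi$. Then $\mathcal W_2^2(\mathrm{Law}(F),\mathcal N)\le\mathbb E\|\tau-\mathrm{Id}\|_{\rm F}^2$ (Ledoux et al., 2015, applied to the Stein kernel $\mathbb E[\tau\mid F]$).

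**Lemma 2.** *In each row below, let $S$ be any observation such that $J=I(\omega;S\mid s)$ is $o(\text{threshold})$. Then $\mathbb E[F\mid S]\approx0$.*

| $F$ | $s$ | $\omega$ | threshold |
|---|---|---|---|
| $P_k(\alpha,W)$, with $\alpha,W$ independent standard Gaussian | $\alpha$ | $W$ | $d_k$ |
| $N_k$ | $(a,c,W^\dagger)$ | $Z$ | $d_k$ |
| $C_k$ | $(a,W^\dagger)$ | $c$ | $\min(D^k,M)$ |

*Proof.* Use the version of $F$ with arguments $w_m\cdot\hat x$. Then
$$F(x)=M^{-1/2}\sum_m\psi(s_m,\omega_m,\hat x),$$
where the pairs $(s_m,\omega_m)$ are i.i.d., and $\psi$ is a polynomial with mean zero in $\omega_m$. Its variance $v$ is $1$ or $1-V^{2k}$. We may assume $v>0$.

Choose $p\to\infty$ with $J\ll p\ll\text{threshold}$. Draw fresh inputs $X=(x_1,\dots,x_p)$, and put $F_i=F(x_i)$ and $\psi_i=\psi(\cdot,\cdot,\hat x_i)$. Let $\mathcal L$ be the operator that multiplies Hermite polynomials of degree $j$ in $\omega_m$ by $j$. Gaussian integration by parts shows that, given $(s,X)$, the Stein identity above holds for $(F_i)$ with
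$$\tau_{ij}=\frac1M\sum_m\big(\nabla_\omega\mathcal L^{-1}\psi_i\cdot\nabla_\omega\psi_j\big)(s_m,\omega_m).$$
Given $X$, the summands are i.i.d. with mean $\mathbb E\psi_i\psi_j=v(\hat x_i\cdot\hat x_j)^k$.

In the first two rows, $\psi_i$ depends on $\omega_m$ only through $\omega_m\cdot\hat x_i$. So $\nabla\psi_i$ and $\nabla\mathcal L^{-1}\psi_i$ each equal $\hat x_i$ times a fixed polynomial in at most three standard Gaussians. The summands therefore have second moment $O((\hat x_i\cdot\hat x_j)^2)$, and
$$\mathbb E\|\tau-v\,\mathrm{Id}\|_{\rm F}^2=O\Big(\frac pM+\frac{p^2}{MD}+\frac{p^2}{D^k}\Big)=o(p).$$
In the third row the second moment is $O(1)$, and the bound is $O(p^2/M+p^2/D^k)=o(p)$.

We can thus construct a vector $\zeta$ from $(\omega,s,X)$ and fresh randomness, with law $N(0,v\,\mathrm{Id})$ given $(s,X)$, such that $\sum_i\mathbb E(F_i-\zeta_i)^2=o(p)$. Data processing gives $I(\zeta;S\mid s,X)\le J$. Hence $\mathbb E\big|\mathbb E[\zeta\mid s,X,S]\big|^2\le2J$, and
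$$p\,\big\|\mathbb E[F\mid s,S]\big\|^2\le4J+o(p)=o(p).$$
Jensen's inequality removes the conditioning on $s$. ∎

## C The Information Cost of a Wide Teacher

Assume the setting of Section 2, and write $W=W^\dagger$.

**Lemma 3.** *Let $S$ be any observation with $J=I(W;S\mid a,c)<\infty$. There is a random variable $\lambda\in[0,1)$, coupled to a copy $(a_0,b_0)$ of $(a_1,b_1)$, such that*
$$\mathbb ER(\lambda)\le\frac J{MD}+o(1),\qquad\big\|\mathbb E[P_k(\alpha,W)\mid S]\big\|^2\le\mathbb E[\alpha_0^2\lambda^k]+o(1)$$
*for each fixed $k\ge\kappa$ and both $\alpha\in\{a,b\}$.*

Put $\delta_0=D^{-2/5}$, $\delta=1/\log D$ and $B=(\log D)^{1/4}$. Replacing $\alpha_m$ by $\alpha_m\mathbf 1\{|\alpha_m|\le B\}$ changes $P_k$ by $o(1)$ in norm and can only reduce $\mathbb E[\alpha_0^2\lambda^k]$. We may therefore assume $|\alpha_m|\le B$.

### C.1 Only large overlaps matter

Call $W$ *regular* if every set of at most $\ell=\lceil5\delta_0^{-2}\rceil$ of the vectors $u_m$ has a Gram matrix of norm at most 4.

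A Gaussian matrix with at most $\ell$ rows and $D$ columns has norm at most $\frac54\sqrt D+\sqrt\ell$, except with probability $e^{-D/32}$. Also $|w_m|\ge\frac34\sqrt D$, except with probability $e^{-\Omega(D)}$. Since $\ell\log M\ll D$, a union bound shows that $W$ is regular with probability $1-e^{-\Omega(D)}$.

For regular $W$ and any unit vector $e$, fewer than $\ell$ overlaps $|e\cdot u_l|$ exceed $\delta_0$. Otherwise $\ell$ of them would have squares summing to more than 5. Consequently
$$\sum_l(e\cdot u_l)^2\,\mathbf 1\{|e\cdot u_l|>\delta_0\}\le4.\tag{C.1}$$

For fixed $e$, the sum $\sum_l\alpha_l[e\cdot u_l]_{\delta_0}^k$ has independent centred terms bounded by $B\delta_0^k$, and variance $O(MD^{-k})$. It is $kBM$-Lipschitz in $e$. Apply Bernstein's inequality on a net of mesh $1/(MD)$. With probability at least $1-e^{-D}$, the sum is, uniformly in $e$,
$$O\Big(\sqrt{MD^{1-k}\log D}+B\delta_0^kD\log D+B/D\Big)=D^{-\Omega(1)}.$$
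Here we used $k-1>\mu$ and $k\ge3$.

For $|t|\le1$, we have
$$\big|t^k-[t]_{\delta_0}^k\big|\le\delta t^2\,\mathbf 1\{|t|>\delta_0\}+|t|^k\,\mathbf 1\{|t|>\delta\}.$$
Combining these bounds shows that, with probability $1-e^{-\Omega(D)}$, every unit vector $e$ satisfies
$$\Big|\sum_l\alpha_l(e\cdot u_l)^k\Big|\le D^{-\Omega(1)}+4B\delta+\sum_{l:\,|e\cdot u_l|>\delta}|\alpha_l|\,|e\cdot u_l|^k.\tag{C.2}$$

For two regular matrices $W,W'$, let $\mathcal E$ be the set of pairs $(m,l)$ with $|u_m\cdot u_l'|>\delta$. If either matrix is not regular, let $\mathcal E$ be empty. By (C.1), this bipartite graph has degrees at most $\Delta=4\log^2D$.

The *pattern* $\Pi(W,W')$ lists the pairs in $\mathcal E$ together with their overlaps $\Pi_{ml}$, rounded to precision $1/D$. It takes at most $e^H$ values, where $H=O(M\log^3D)$.

### C.2 Pinning the overlaps

Start from $\mathcal G_0=(a,c,S)$. Given $\mathcal G_r$, use fresh randomness to draw $W^{(r)}$ from the conditional law of $W$. Set
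$$\mathcal G_{r+1}=\big(\mathcal G_r,\;W^{(r)},\;\Pi(W,W^{(r)})\big).$$
Each step adds at most $H$ nats of information about $W$.

The quantity $M^{-1}\sum_m\mathbb E\big|\mathbb E[u_m\mid\mathcal G_r]\big|^2$ is non-decreasing in $r$ and lies in $[0,1]$. So for some $r\le\sqrt D$, its next increment is at most $D^{-1/2}$. Fix this $r$, and write $\mathcal G=\mathcal G_r$, $\mathcal G^+=\mathcal G_{r+1}$, $W'=W^{(r)}$ and $\Pi=\Pi(W,W')$. With $p_m=\mathbb E[u_m\mid\mathcal G]$, we have
$$\frac1M\sum_m\mathbb E\big|\mathbb E[u_m\mid\mathcal G^+]-p_m\big|^2\le D^{-1/2},\qquad I(W;\mathcal G^+\mid a,c)\le J+o(MD).\tag{C.3}$$
The matrices $W,W'$ are i.i.d. given $\mathcal G$. By symmetry, the first bound also holds with $\mathbb E[u_m'\mid\mathcal G,W,\Pi]$ in place of $\mathbb E[u_m\mid\mathcal G^+]$.

Jensen's inequality and conditional independence give
$$\big\|\mathbb E[P_k(\alpha,W)\mid S]\big\|^2\le\big\|\mathbb E[P_k(\alpha,W)\mid\mathcal G]\big\|^2=\frac1M\mathbb E\sum_{m,l}\alpha_m\alpha_l(u_m\cdot u_l')^k .$$
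The pair $(\alpha,W')$ has the law of $(\alpha,W)$, so (C.2) applies to it with $e=u_m$. We have $B^2\delta\to0$, and the exceptional events contribute at most $MB^2e^{-\Omega(D)}$. Hence
$$\big\|\mathbb E[P_k(\alpha,W)\mid S]\big\|^2\le\frac1M\mathbb E\sum_{(m,l)\in\mathcal E}|\alpha_m\alpha_l|\,|u_m\cdot u_l'|^k+o(1).\tag{C.4}$$

For random arrays, write $X_{ml}\sim Y_{ml}$ if
$$\frac1M\mathbb E\sum_{(m,l)\in\mathcal E}|X_{ml}-Y_{ml}|\le D^{-1/4+o(1)}.$$
This relation survives conditional expectation given any information that contains $\Pi$. By construction, $\Pi_{ml}\sim u_m\cdot u_l'$.

Condition on $\mathcal G^+$, which contains $W'$. By (C.3) and the degree bound, $\Pi_{ml}\sim p_m\cdot u_l'$. Now condition on $(\mathcal G,W,\Pi)$ and use the symmetric bound. This gives $\Pi_{ml}\sim p_m\cdot p_l$.

Put $\bar W=\mathbb E[W\mid\mathcal G^+]$. By (C.3), the average over $m$ of $\mathbb E|\bar w_m/\sqrt D-p_m|^2$ is $O(D^{-1/2})$. So $\Pi_{ml}\sim\bar w_m\cdot\bar w_l/D$. Conditioning finally on $\mathcal H=(a,c,\Pi)$ yields
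$$u_m\cdot u_l'\sim Q_{ml},\qquad Q=\mathbb E[\bar W\bar W^\top\mid\mathcal H]/D.\tag{C.5}$$

### C.3 From overlaps to information

Define the $M\times M$ matrices
$$\Gamma=\mathbb E[WW^\top\mid\mathcal H]/D,\qquad\Sigma=\Gamma-Q=\mathbb E[(W-\bar W)(W-\bar W)^\top\mid\mathcal H]/D .$$
Apply the Gaussian maximum-entropy bound, given $\mathcal H$, to each of the $D$ columns of $W$ and of $W-\bar W$. Subadditivity of entropy and concavity of $\log\det$ give
$$-\tfrac D2\,\mathbb E\log\det\Gamma\le I(W;\Pi\mid a,c)\le H,\qquad-\tfrac D2\,\mathbb E\log\det\Sigma\le I(W;\mathcal G^+\mid a,c).\tag{C.6}$$

We have $\mathbb E\,\mathrm{tr}\,\Gamma=M$ and $(\sqrt t-1)^2\le t-1-\log t$. The first bound in (C.6) therefore gives $\mathbb E\,\mathrm{tr}(\Gamma^{1/2}-\mathrm{Id})^2\le2H/D$. By Cauchy–Schwarz, the trace norm satisfies
$$\mathbb E\|\Gamma-\mathrm{Id}\|_1\le\sqrt{8MH/D}\le MD^{-1/2+o(1)}.$$

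Let $\bar Q=(\mathrm{Id}-\Sigma)_+$ be the positive part of $\mathrm{Id}-\Sigma$. By (C.6), $\Sigma$ is almost surely invertible, so the spectrum of $\bar Q$ lies in $[0,1)$. Since $\Sigma\preceq\Gamma$, we have $\mathrm{tr}(\Sigma-\mathrm{Id})_+\le\|\Gamma-\mathrm{Id}\|_1$. This has two consequences.

First, $R((1-t)_+)\le-\frac12\log t+\frac12(t-1)_+$ for $t>0$. With (C.3) and (C.6), this gives
$$\frac1M\mathbb E\,\mathrm{tr}\,R(\bar Q)\le\frac J{MD}+o(1).\tag{C.7}$$

Second, $\bar Q-Q=(\mathrm{Id}-\Gamma)+(\Sigma-\mathrm{Id})_+$ has trace norm at most $2\|\Gamma-\mathrm{Id}\|_1$. A matrix of signs supported on $\mathcal E$ has operator norm at most $\Delta$. By duality, $\bar Q_{ml}\sim Q_{ml}$.

The function $|t|^k$ is Lipschitz on $[-1,1]$. So by (C.5), we may replace $u_m\cdot u_l'$ with $\bar Q_{ml}$ in (C.4). Then
$$\sum_{m,l}|\alpha_m\alpha_l||\bar Q_{ml}|^k\le\sum_m\alpha_m^2\sum_l|\bar Q_{ml}|^k\le\sum_m\alpha_m^2\big((\bar Q^2)_{mm}\big)^{k/2}\le\sum_m\alpha_m^2(\bar Q^k)_{mm}.\tag{C.8}$$
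The last step is Jensen's inequality for the spectral measure of $\bar Q$ at the $m$-th basis vector.

Choose $m$ uniformly, draw $\lambda$ from this spectral measure, and set $(a_0,b_0)=(a_m,b_m)$. The construction does not depend on $k$ or $\alpha$. Equations (C.4), (C.7) and (C.8) prove the lemma. ∎

## D Proof of Theorem 1

### D.1 The allocation

For $t\ge0$, the function $t\varphi(q)-R(q)$ attains its maximum on $[0,1)$. Since $\varphi$ is strictly increasing, any choice of maximiser is non-decreasing in $t$. The maximiser is therefore unique, and continuous in $t$, outside a countable set.

The maximiser satisfies $R(q)\le t\varphi(1)$ and tends to 1 as $t\to\infty$. It vanishes for $t<1/2$, because $\varphi(q)\le q\le2R(q)$.

It follows that $\mathbb ER(q(a_0))$ is a positive, continuous, non-increasing function of $\nu$, with limits $\infty$ and $0$. So the required $\nu$ exists, and $\nu\to\infty$ as $\beta\to0$. Also $q(a_0)=0$ when $a_0^2<\nu/2$, which gives $\mathbb E\varphi(q(a_0))\le2\Phi/\nu$. This proves the small-$\beta$ claim in Section 2.1.2.

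### D.2 Lower bounds

Let $S$ be any observation with $I(\theta;S)\le(\beta+o(1))MD$. This covers either memory together with the seed. It also covers the extra examples in (c), which add $O(n^\ddagger)$ nats.

Take $J\le I(\theta;S)$ and $\lambda$ from Lemma 3. Let $G\ge0$ be the amount by which $\lambda$ falls short of the maximum in (1). Then
$$\mathbb EG=\Phi-\nu\beta-\mathbb E[a_0^2\varphi(\lambda)]+\nu\,\mathbb ER(\lambda).$$
By (A.3) and Lemma 3, $2\epsilon^\dagger\ge\varphi(1)-\mathbb E[a_0^2\varphi(\lambda)]-o(1)$. Therefore
$$2(\epsilon^\dagger-\epsilon_\beta)\ge\mathbb EG+\nu\Big(\beta-\frac J{MD}\Big)-o(1).\tag{D.1}$$
The joint law of the teachers is symmetric in $\dagger$ and $\ddagger$, so this proves (a).

Now suppose that some predictor based on $S$ has $\epsilon^\dagger\to\epsilon_\beta$. Then both terms on the right of (D.1) tend to zero.

- Since $J/(MD)\to\beta$, the chain rule gives $I(Z;S\mid a,c,W^\dagger)\le I(\theta;S)-J=o(MD)$. By Lemma 2, $\mathbb E[N_k\mid S]\approx0$ for $k\ge\kappa$.
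- For almost every $a_0$, the shortfall $G$ is bounded away from zero when $\lambda$ lies outside a fixed neighbourhood of $q(a_0)$. So $\mathbb EG\to0$ forces $\lambda-q(a_0)\to0$ in probability.

Lemma 3 with $\alpha=b$ now gives, for $k\ge\kappa$,
$$\big\|\mathbb E[P_k(b,W^\ddagger)\mid S]\big\|^2\le V^{2k}\,\mathbb E[b_0^2\,q(a_0)^k]+o(1).$$
Since $\mathbb E[b_0^2\mid a_0]=\tilde V^2a_0^2+1-\tilde V^2$, every predictor based on $S$ has
$$\epsilon^\ddagger\ge\tfrac12\big(\varphi(1)-\Psi\big)-o(1).\tag{D.2}$$

Apply (D.2) to the final memory, with the tasks exchanged, and subtract $\epsilon_\beta$. This gives the bound in (b).

In (c), the least error without the first task tends to $\varphi(1)/2$, by Theorem 2 with $n^\dagger=0$. So (D.2) bounds the limiting transfer by $\Psi/2$.

### D.3 A learner that attains the bounds

Take an even step function $\tilde q$ with finitely many values in $[0,1)$ and $\mathbb ER(\tilde q(a_0))<\beta$. For each value $t$, the seed supplies $\lceil e^{DR(t)}\rceil$ independent uniform unit vectors as codewords.

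A spherical cap $\{u:u\cdot e\ge\sqrt t\}$ has measure $e^{-DR(t)+o(D)}$. So the largest overlap of these codewords with a given unit vector tends to $\sqrt t$ in probability.

On the first task, the learner stores the level $q_m=\tilde q(a_m)$ of each unit, and the index of the codeword $v_m$ at that level closest to $u_m^\dagger$. It also stores a buffer of $n^\circ$ rounded labels, at inputs supplied by the seed. We choose
$$\max(M,D^{\kappa-2})\ll n^\circ\ll MD/\log D .$$
On the second task, it replaces the levels and codewords by those of the second teacher, with $q_m=\tilde q(b_m)$. It adds a second buffer and keeps the first.

By the law of large numbers, all this fits in the memory with probability tending to one. Otherwise the learner predicts zero, which adds $o(1)$ to its error.

Consider predicting a task with readout $\alpha$ and directions $u_m$. Put $\rho=1$ if the stored codewords come from this task, and $\rho=V$ if they come from the other. Then $u_m\cdot v_m-\rho\sqrt{q_m}\to0$ in probability. Given the seed, the terms of
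$$M^{-1/2}\sum_m\alpha_m\Big[g(u_m\cdot x)-g_{\rho\sqrt{q_m}}(v_m\cdot x)\Big]$$
are independent. They are centred because $\tilde q$ is even. The degree-$k$ part of this sum therefore has squared norm tending to $\gamma_k^2\,\mathbb E[\alpha_1^2(1-\rho^{2k}q_1^k)]$.

Let $\mathcal U$ be spanned by the $M$ functions $g_{\rho\sqrt{q_m}}(v_m\cdot x)$ and the polynomials of degree at most $\kappa-2$. Apply Lemma 1(i) to this task's buffer, or to the $n^\ddagger$ examples in (c). The resulting error is at most
$$\tfrac12\Big(\varphi(1)-\mathbb E\big[\alpha_1^2\varphi(\rho^2q_1)\big]\Big)+o(1).$$
Let $\tilde q$ approach $q$ from below, slowly as $D\to\infty$. This bound tends to $\epsilon_\beta$ on the task that supplied the codewords, and to $\frac12(\varphi(1)-\Psi)$ on the other. Parts (b) and (c) follow.

### D.4 Identical features

Let $V=1$. Lemma 3 uses the same $\lambda$ for both readouts, so
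$$2(\epsilon^\ddagger+t\epsilon^\dagger)\ge(1+t)\varphi(1)-\mathbb E\big[(b_0^2+ta_0^2)\varphi(\lambda)\big]-o(1).$$
The weight $b_0^2+ta_0^2$ has a continuous, unbounded law with finite mean, so Appendix D.1 applies to it. The argument for (D.1) then bounds the last expectation by $\Phi_t+o(1)$.

To attain the bound, the learner of Appendix D.3 also stores each $[a_m]_D$ to precision $1/D$, rounding towards zero. This costs $O(M\log D)$ nats. It then chooses its final levels according to $b_m^2+ta_m^2$, using the stored values. ∎

## E Proof of Theorem 2

Let $Y$ be the sum of the following terms of $f^\ddagger$ in (A.2), over all $k$ with $n^\ddagger\ll d_k$:

- the $N_k$ term;
- the $A_k$ term, if $n^\dagger\ll d_k$;
- the $C_k$ term, if $n^\ddagger\ll M$ or $n^\dagger\ll MD$.

By asymptotic orthogonality, $\frac12\|Y\|^2$ tends to (2).

### E.1 Lower bound

Let $S=(S^\dagger,S^\ddagger)$ be the two samples. The Gaussian channel bound gives $I(\theta;S^\dagger)=O(n^\dagger)$ and $I(\theta;S^\ddagger\mid S^\dagger)=O(n^\ddagger)$. Moreover, $(a,W^\dagger,S^\dagger)$ is independent of $(c,Z)$. By the chain rule,
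$$I(Z;S\mid a,c,W^\dagger)=O(n^\ddagger),\quad I(c;S\mid a,W^\dagger)=O(n^\ddagger),\quad I(W^\dagger;S\mid a)=O(n^\dagger+n^\ddagger).$$
Lemma 2 now shows that each term of $Y$ has vanishing conditional mean, except possibly $C_k$ when $n^\dagger\ll MD$.

For that case, apply Talagrand's inequality to the law of $W^\dagger$ given $S^\dagger$. It provides a standard Gaussian matrix $W^\circ$, independent of $S^\dagger$, with
$$\mathbb E\|W^\dagger-W^\circ\|_{\rm F}^2\le2I(W^\dagger;S^\dagger)=o(MD).$$
We construct $W^\circ$ from $(W^\dagger,S^\dagger)$ and fresh randomness, so $c$ is independent of $(W^\dagger,W^\circ,S^\dagger)$.

Apply (A.1) to $w_m^\dagger\cdot\hat x$ and $w_m^\circ\cdot\hat x$, with $m$ uniformly random. This gives $C_k\approx P_k(c,W^\circ)$. Also,
$$I(W^\circ;S\mid c)=I(W^\circ;S^\ddagger\mid c,S^\dagger)\le I(\theta;S^\ddagger\mid S^\dagger)=O(n^\ddagger).$$
The first row of Lemma 2 therefore gives $\mathbb E[C_k\mid S]\approx0$.

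Thus $\mathbb E[Y\mid S]\approx0$, and every predictor satisfies
$$2\epsilon^\ddagger\ge\|f^\ddagger\|^2-\|\mathbb E[f^\ddagger\mid S]\|^2\ge\|f^\ddagger\|^2-\|f^\ddagger-Y\|^2-o(1)=\|Y\|^2-o(1).$$

### E.2 Recovering the features

**Lemma 4.** *If $n^\dagger\gg MD$, one can construct $M$ functions from $S^\dagger$ whose span contains a function $\approx\sum_k\gamma_kV^kC_k$.*

*Proof.* Draw $(a',W')$ from the posterior of the first teacher given $S^\dagger$. Its squared distance from $f^\dagger$ is twice that of the posterior mean, so by Lemma 1(ii) it tends to zero.

Since $g$ is not a polynomial, we can fix $k=2j+1$ with $\gamma_k\ne0$ and $M^2\ll D^j$. Projecting onto degree $k$ gives $P_k(a,W^\dagger)\approx P_k(a',W')$.

Let $u_m$ and $u_l'$ be the directions of the rows of $W^\dagger$ and $W'$. Let $\Lambda$ be the norm of the Gram matrix of the tensors $u_m^{\otimes j}$, and define $\Lambda'$ likewise. A Frobenius bound gives $\mathbb E(\Lambda-1)^2=O(M^2D^{-j})\to0$, and the same holds for $\Lambda'$. Every unit vector $e$ satisfies $\sum_m(u_m\cdot e)^{2j}\le\Lambda$.

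With $\rho_m=\max_l|u_m\cdot u_l'|$, it follows that
$$\big\langle P_k(a,W^\dagger)P_k(a',W')\big\rangle\le\frac1{2M}\sum_{m,l}\big(a_m^2\rho_m^2+a_l'^2\big)(u_m\cdot u_l')^{2j}\le\frac{\Lambda'}{2M}\sum_ma_m^2\rho_m^2+\frac\Lambda{2M}\sum_la_l'^2 .$$
The expectation of the left side tends to 1. So $\mathbb E[a_m^2(1-\rho_m^2)]\to0$ for a uniformly random $m$. Since $a_m$ is standard Gaussian, $\rho_m\to1$ in probability.

Choose $v_m\in\{\pm u_l'\}$ with $u_m\cdot v_m=\rho_m$. The readout $c$ is independent of $(W^\dagger,W')$, so
$$\Big\|\sum_i\gamma_iV^iC_i-M^{-1/2}\sum_mc_mg_V(v_m\cdot x)\Big\|^2=2\sum_i\gamma_i^2V^{2i}\,\mathbb E(1-\rho_m^i)\to0 .$$
As $g_V$ is odd, the functions $g_V(u_l'\cdot x)$ have the required span. ∎

### E.3 Upper bound

If $n^\ddagger\gg MD$, the sum (2) is empty and Lemma 1(ii) applies. Otherwise $n^\ddagger\ll MD$.

Use the first sample to estimate $\sum_{k:\,n^\dagger\gg d_k}\gamma_kA_k$. Lemma 1(ii) does this if $n^\dagger\gg MD$, and Lemma 1(i) does it otherwise. Multiply the degree-$k$ part of the estimate by $\tilde VV^k$. This operation is a contraction, so the result $\hat f$ satisfies
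$$\hat f\approx\sum_{k:\,n^\dagger\gg d_k}\gamma_kV^k\tilde VA_k .$$

Let $\mathcal U$ be spanned by the Hermite polynomials of those degrees $k$ with $n^\ddagger\gg D^k$. If $n^\dagger\gg MD$ and $n^\ddagger\gg M$, add the functions from Lemma 4. Then $\dim\mathcal U\ll n^\ddagger$. By (A.2), $f^\ddagger-\hat f-Y$ lies within $o(1)$ of $\mathcal U$.

Estimate $\mathrm{proj}_{\mathcal U}f^\ddagger$ from the second sample by Lemma 1(i), and add $\mathrm{proj}_{\mathcal U^\perp}\hat f$. The error is
$$\tfrac12\big\|\mathrm{proj}_{\mathcal U^\perp}(f^\ddagger-\hat f)\big\|^2+o(1)\le\tfrac12\|Y\|^2+o(1).$$
This proves (2). Comparison with the case $n^\dagger=0$ gives the formula for transfer. ∎
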